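# TIGHT BOUNDS FOR CUT IMPROVEMENT WITH MANY SEEDS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mahoney, Orecchia and Vishnoi formulated cut improvement as minimizing the size of a cut divided by a positive semidefinite form that rewards correlation with a seed. Their spectral algorithm loses a square root and does not approximate this objective. We approximate it for every positive semidefinite form. This covers any number of seeds, as well as Sparsest Cut with general demands.

For a form of rank $r$ we obtain an $O(\log n\log 2r)$-approximation in polynomial time. We show that the worst case, $\log^2 n$, is a real barrier, even on trees. The Goemans–Linial relaxation has gap $\Omega(\log^2 n)$, and under the planted sparse vector conjecture no polynomial-time algorithm does better.

We also determine the power of a single eigenvector computation. Every unweighted graph has one auxiliary electrical network whose Laplacian gives an $O(\log^3 n)$-approximation for all such objectives simultaneously. On the cycle, no positive semidefinite matrix does asymptotically better.

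## 1 Introduction

**Graph partitioning with a bias.** One often wants a sparse cut that agrees with side information, such as earlier partitions or vertex features. Write $\delta(S)$ for the capacity of the cut $(S,\bar S)$. Mahoney, Orecchia and Vishnoi [MOV09] express the task as minimizing

$$\Phi_M(S):=\frac{\delta(S)}{1_S^TM1_S}.$$

Their matrix $M$ is a complete-graph Laplacian plus a rank-one term built from a starting cut. It is positive semidefinite, but in general it is not a Laplacian.

**Cut-improvement algorithms.** The algorithm of [MOV09] replaces $1_S$ by a real vector, solves an eigenvector problem and takes a sweep cut. Its analysis bounds the conductance of the output, with Cheeger's square-root loss. As the authors note, it gives no bound on the output's value of $\Phi_M$. Two questions follow. How well can $\Phi_M$ be minimized? How well can a spectral method minimize it?

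**Previous Work.** Andersen and Lang [AL08] improve one starting cut using maximum flows. When $M$ is a Laplacian, minimizing $\Phi_M$ is Sparsest Cut with general demands. There the Goemans–Linial relaxation has gap $\Theta(\sqrt{\log n})$; see Chang, Naor and Ren [CNR24], who build on [ARV04]. Spectral guarantees for that case appear in [GS13, Tre13, KMP14]. When the graph is a star, the problem is essentially the positive semidefinite case of QP-Ratio, which has a polylogarithmic approximation [BCMV12].

**This paper.** We answer both questions for arbitrary $M$. The answer to the first is $\Theta(\log^2 n)$, with the hardness conditional on an average-case conjecture. The answer to the second, for one matrix chosen before $M$, is $\Theta(\log^3 n)$ unconditionally.

### 1.1 Our Results

**Preliminaries.** The graph $G=(V,E)$ is simple and connected, with $n\ge2$ vertices, $m$ edges and capacities $c_e>0$. Its degree matrix is $D$, and $\phi(S)=\delta(S)/\min\{\mathrm{vol}(S),\mathrm{vol}(\bar S)\}$. A *demand matrix* is a nonzero $M\succeq0$ with $M1=0$. Let $\Phi_M$ be the minimum of $\Phi_M(S)$ over the sets with positive denominator.

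**Correlation with many seeds.** A *seed* is a vector $s$ with $s^TD1=0$ and $s^TDs=1$. Centering and normalizing $1_S$ gives a seed $s_S$. The correlation used in [MOV09] is $K(S,s)=(s_S^TDs)^2$. For seeds $s_i$ and weights $\omega_i\ge0$,

$$\mathrm{vol}(S)\mathrm{vol}(\bar S)\sum_i\omega_iK(S,s_i)=1_S^TM1_S,\qquad M=\mathrm{vol}(G)\sum_i\omega_iDs_is_i^TD .$$

By the spectral theorem, every demand matrix arises in this way.

**Main Theorem.**

**Theorem 1.1.** *Given $G$ and a demand matrix $M$ of rank $r$, a randomized polynomial-time algorithm finds, with high probability, a cut $S$ with*

$$\Phi_M(S)\le O(\log n\,\log 2r)\cdot\Phi_M .$$

*On planar graphs the factor is $O(\log^2 2r)$.*

For a space $W$ spanned by seeds, let $K(S,W)\in[0,1]$ be the sum of $K(S,s_i)$ over a $D$-orthonormal basis of $W$. Conductance is within a factor 2 of $\mathrm{vol}(G)\delta(S)/(\mathrm{vol}(S)\mathrm{vol}(\bar S))$, so we obtain the following.

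**Corollary 1.2.** *Given $r$ starting cuts whose seeds span $W$, one can find $S$ such that, for every cut $C$,*

$$\frac{\phi(S)}{K(S,W)}\le O(\log n\,\log 2r)\cdot\frac{\phi(C)}{K(C,W)} .$$

**Lower bounds.** The Goemans–Linial relaxation minimizes

$$\frac{\sum_{uv\in E}c_{uv}|x_u-x_v|^2}{\sum_{u,v}M_{uv}\langle x_u,x_v\rangle}$$

over vectors whose squared distances satisfy the triangle inequality.

**Theorem 1.3.** *There is a constant $c>0$ such that the following hold.*

*(a) For infinitely many $n$, there are an unweighted $n$-vertex tree and a demand matrix on which the Goemans–Linial relaxation has value at most $\Phi_M/(c\log^2n)$. This remains true if the squared distances on every $(n-1)^{1/5}$ points must embed isometrically in $\ell_1$.*

*(b) Under the planted sparse vector conjecture (Conjecture 3.1), no randomized polynomial-time algorithm finds $(c\log^2n)$-approximate cuts, even on unweighted trees.*

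**One electrical network for all objectives.** Call a matrix $Q\succeq0$ *admissible* if $1_S^TQ1_S\le\delta(S)$ for all $S\subseteq V$. Each admissible matrix gives an eigenvalue relaxation

$$\lambda(Q,M):=\min_{x^TMx>0}\frac{x^TQx}{x^TMx}\le\Phi_M .$$

The choice in [MOV09] is the Laplacian $L_G$.

**Theorem 1.4.** *(a) For every unweighted $G$, one can compute in polynomial time a weighted graph $H$ on $V$ with the following properties. The Laplacian $L_H$ is admissible. From any $x\in\mathbb R^V$, one can compute in polynomial time a list of $O(n\log n)$ cuts such that, for every demand matrix with $x^TMx>0$, some listed cut satisfies*

$$\Phi_M(S)\le O(\log^3n)\cdot\frac{x^TL_Hx}{x^TMx}.$$

*In particular, $\lambda(L_H,M)\le\Phi_M\le O(\log^3n)\,\lambda(L_H,M)$ for all $M$.*

*(b) For infinitely many $n$, every admissible $Q$ for the $n$-cycle has a rank-one demand matrix with $\lambda(Q,M)\le O(\Phi_M/\log^3n)$.*

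### 1.2 Overview and Techniques

Write $M_{uv}=\langle b_u,b_v\rangle$ with $b_v\in\mathbb R^r$, and put $b(S)=\sum_{v\in S}b_v$. Then $b(V)=0$ and $1_S^TM1_S=|b(S)|^2$.

**A Relaxation.** Fix a budget $\tau$. The variables are vectors $x_v$ for $v\in V$, vectors $t_1,\dots,t_r$, and a pseudometric $d$ on $V$. Put $Y_v=(\langle t_i,x_v\rangle)_{i\le r}\in\mathbb R^r$. The program $\mathrm{SDP}(\tau)$ maximizes $\sum_v\langle b_v,Y_v\rangle$ subject to

$$\sum_i|t_i|^2\le1,\qquad |x_v|\le1,\qquad \sum_ec_ed(e)\le\tau,$$

$$|x_u-x_v|^2\le d(u,v)\le1,\qquad |Y_u-Y_v|\le d(u,v)\qquad\text{for all }u,v.$$

This is a semidefinite program in $d$ and the Gram matrix of the vectors.

**Lemma 1.5.** *If $\delta(C)\le\tau$, then $\mathrm{SDP}(\tau)$ has value at least $|b(C)|$.*

**Rounding and Approximation.** Preserving pairwise distances is not enough here, because the off-diagonal entries of $M$ have both signs. Instead we write the solution as a sum over distance scales and round each summand separately. The constraint on $Y$ lets us stop after $O(\log 2r)$ scales.

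**Lemma 1.6.** *From a solution of $\mathrm{SDP}(\tau)$ of value $\nu>0$, one can find with high probability a cut with $\Phi_M(S)\le O(\log n\log2r)\,\tau/\nu^2$. On planar graphs the factor is $O(\log^22r)$.*

**The algorithm.**

> 1. **Input:** $G$ and $M$.
> 2. For each $\tau=2^i\min_ec_e$, $i\ge 0$, up to $2\sum_ec_e$, solve $\mathrm{SDP}(\tau)$ and round it by Lemma 1.6.
> 3. **Output:** the cut found with the least $\Phi_M(S)$.
>
> Figure 1: The algorithm of Theorem 1.1.

**Proof of Main Theorem.** Let $C$ be optimal. Some budget satisfies $\delta(C)\le\tau<2\delta(C)$. By Lemma 1.5, solving that program within a factor 2 gives $\nu\ge|b(C)|/2$. Hence $\tau/\nu^2\le8\Phi_M$, and Lemma 1.6 applies. The number of budgets is polynomial in the input length. ∎

**Rest of the paper.** Section 2 compares the results with earlier methods, and Section 3 lists the tools. Section 4 proves the two lemmas and Theorem 1.3. Section 5 proves Theorem 1.4 and gives a nearly-linear-time variant.

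## 2 Comparison with Previous Algorithms

### 2.1 Spectral vs. Flow

The relaxation $\lambda(L_G,M)$ can be far from $\Phi_M$ even for one seed. Take a path, with one half as the starting cut and weight $\omega=1$. Then $\Phi_M=\Theta(n^{-2})$, whereas a linear test vector gives $\lambda(L_G,M)=O(n^{-3})$.

Flows solve the rank-one case. Let $C$ be optimal with $b(C)>0$, and put $\mu=b(C)/(2\delta(C))$. A maximizer $S$ of $b(S)-\mu\delta(S)$ satisfies

$$b(S)\ge\mu\delta(S)+b(C)/2\ge b(C)\sqrt{\delta(S)/\delta(C)} .$$

It is found by a parametric minimum cut, in the manner of [GGT89, AL08].

In rank $r$, treating the coordinates separately loses a factor $r$. Searching a net of directions loses only a constant, but takes time $2^{O(r)}$. Combining the two on blocks of $\log n$ coordinates gives ratio $O(1+r/\log n)$ in polynomial time. These methods remain preferable for very small $r$, and [CNR24] remains better for Laplacian demands. We know of no earlier polylogarithmic guarantee stated for general $G$ and $M$.

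### 2.2 Related ideas

The upper bounds combine established tools. Lemma 1.6 uses the partitions of [FRT04] and the rounding of Nesterov [Nes98]. The graph $H$ comes from Räcke's packing of decomposition trees [Räc08], and Lemma 5.1 is a level-set argument of the kind used by Bilu and Linial [BL06].

Certifying cuts by the spectrum of a graph routed in $G$ is the expander-flow idea of [ARV04]. Anari and Oveis Gharan [AO15] use admissible matrices to reduce effective resistances. Two recent results also give one object that serves all queries: a tree preserving all cuts [Haj26], and a choice of resistances giving optimal oblivious routing [GHRS26]. Their guarantees concern cut values and congestion, while Theorem 1.4 concerns Rayleigh quotients of arbitrary real vectors.

Sparse vectors hidden in subspaces have been linked to the hardness of norm maximization before [BBH+12, BLN21]. The new step in Theorem 1.3 makes one cut edge collect a hidden entry at $\log n$ scales at once.

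## 3 Preliminaries

### 3.1 Definitions

**Hierarchies.** A *hierarchy* is a sequence of partitions $\mathcal P_0=\{V\},\mathcal P_1,\dots$, each refining the previous one. Let $w_j$ be the total capacity of the edges between different parts of $\mathcal P_j$. Choose a representative vertex in each part, and let $\pi_j(v)$ represent the part of $\mathcal P_j$ containing $v$.

**Planted sparse vectors.** For an integer $J\to\infty$, put $\ell=2^J$, $m=\ell^{10}$ and $r=\ell^7$. Consider two distributions on $m\times r$ matrices $A$.

- *Null:* the entries are independent standard Gaussians.
- *Planted:* start from a null matrix and replace its first column by a vector $\xi$. The entries of $\xi$ are independent, equal to $0$ with probability $1-1/\ell$ and drawn from $N(0,\ell)$ otherwise. Then multiply on the right by a uniformly random orthogonal matrix.

**Conjecture 3.1.** *No randomized polynomial-time algorithm distinguishes these distributions with error probability $o(1)$.*

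This is one parameter setting of the conjectured hardness of finding a Bernoulli–Gaussian vector in a random subspace. For density $\rho$, spectral methods succeed when $\rho r\ll\sqrt m$, and low-degree polynomials fail when $\rho r\gg\sqrt m$ [HSSS16, MW21]. Here $\rho r=m^{0.6}$. Only Theorem 1.3(b) uses the conjecture.

### 3.2 Basic Facts

**Fact 3.2 [FRT04].** *There is a constant $C_0\ge1$ with the following property. Given a pseudometric $d\le1$ on $V$, one can compute in polynomial time a hierarchy whose level-$j$ parts have diameter at most $2^{-j}$, with*

$$\sum_{j\ge1}2^{-j}w_j\le C_0\log n\sum_ec_ed(e).$$

**Fact 3.3 [Nes98].** *Given $F\succeq0$, one can find in polynomial time, with high probability, a sign vector $\sigma$ such that*

$$\sigma^TF\sigma\ge\tfrac12\sum_{i,j}F_{ij}\langle z_i,z_j\rangle$$

*for all vectors $z_i$ of norm at most one.*

## 4 Proofs

### 4.1 The Relaxation

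*Proof of Lemma 1.5.* We may assume $b(C)\ne0$. Take the scalars $x_v=1_C(v)$ and $t_i=b(C)_i/|b(C)|$, and let $d$ be the cut metric of $C$. Then $Y_v=1_C(v)\,b(C)/|b(C)|$. All constraints hold, and the value is $|b(C)|$. ∎

We also record a consequence of Cauchy–Schwarz. If $\sum_i|t_i|^2\le1$, then for any vectors $z_v$,

$$\sum_{v,i}b_v(i)\langle t_i,z_v\rangle\le\Big(\sum_i\Big|\sum_vb_v(i)z_v\Big|^2\Big)^{1/2}=\Big(\sum_{u,v}M_{uv}\langle z_u,z_v\rangle\Big)^{1/2}.\tag{1}$$

### 4.2 Rounding and Approximation

*Proof of Lemma 1.6.* Put $h=\lceil2\log_2r\rceil+1$ and $\Lambda=C_0\tau\log n\ge\tau$. Fact 3.2 gives a hierarchy with $\sum_{j=1}^h2^{-j}w_j\le\Lambda$. Write

$$Y_v=Y_{\pi_0(v)}+\sum_{j=1}^h\big(Y_{\pi_j(v)}-Y_{\pi_{j-1}(v)}\big)+R_v,\qquad R_v=Y_v-Y_{\pi_h(v)} .$$

The first term is constant in $v$, so it contributes nothing to $\nu$.

We build a list of cuts and output the best one. Let $\Psi$ be the largest value of $|b(S)|^2/\delta(S)$ over the nontrivial listed cuts. Every listed set, trivial or not, satisfies $|b(S)|^2\le\Psi\delta(S)$.

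*The scales.* Fix $j$ and put $z_v=x_{\pi_j(v)}-x_{\pi_{j-1}(v)}$. This vector is constant on each part of $\mathcal P_j$, and $|z_v|^2\le2^{1-j}$. Apply Fact 3.3 to the matrix $(1_U^TM1_{U'})_{U,U'\in\mathcal P_j}$, and list the union $S_j$ of the parts with sign $+1$.

The sign vector has value $|b(S_j)-b(\bar S_j)|^2=4|b(S_j)|^2$. Also $\delta(S_j)\le w_j$. Therefore

$$\sum_{u,v}M_{uv}\langle z_u,z_v\rangle\le2^{1-j}\cdot8|b(S_j)|^2\le16\Psi\,2^{-j}w_j .$$

By (1) and Cauchy–Schwarz, the $h$ scales together contribute at most $4\sqrt{h\Psi\Lambda}$ to $\nu$.

*The remainder.* Fix $i\le r$, put $g(v)=R_v(i)$, and list the level sets $\{g>s\}$. We have $|g|\le2^{-h}$. If an edge $uv$ lies inside a part of $\mathcal P_h$, then $|g(u)-g(v)|\le|Y_u-Y_v|\le d(u,v)$. Hence

$$\int\delta(\{g>s\})\,ds=\sum_{uv\in E}c_{uv}|g(u)-g(v)|\le\tau+2^{1-h}w_h\le3\Lambda .$$

Using $b(V)=0$, Cauchy–Schwarz and $2^{1-h}\le r^{-2}$,

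$$\sum_vb_v(i)g(v)=\int_{-2^{-h}}^{2^{-h}}b(\{g>s\})_i\,ds\le\sqrt{2^{1-h}\cdot3\Psi\Lambda}\le\frac{\sqrt{3\Psi\Lambda}}r .$$

Summing over $i$ and adding the scales gives $\nu\le6\sqrt{h\Psi\Lambda}$. The output therefore has $\Phi_M(S)=1/\Psi\le36h\Lambda/\nu^2$.

For planar $G$, [KPR93] gives for each $j$ a partition into parts of diameter at most $2^{-j}$ that cuts capacity $O(2^j\tau)$. Let $\mathcal P_j$ be the common refinement of the first $j$ of these. Then $w_j=O(2^j\tau)$, and the proof goes through with $\Lambda=O(h\tau)$. ∎

### 4.3 The Lower Bounds

**The instance.** Use the parameters of Conjecture 3.1, and put $q=m/\ell\ge r$. The tree has a root and $q$ *legs*, each a path of $\ell$ edges leaving the root. Thus $n=m+1$ and $J=\Theta(\log n)$.

For $f\in\mathbb R^V$, let $\nabla f\in\mathbb R^m$ list the increments of $f$ along the edges, oriented away from the root. For $0\le j\le J$, divide each leg into $2^j$ equal intervals, giving $m_j=q2^j$ intervals in all. Let $B_j:\mathbb R^m\to\mathbb R^{m_j}$ sum the coordinates in each interval, and put

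$$\Gamma=\sum_{j=0}^JB_j^TB_j .$$

This matrix has one block for each leg, and its diagonal entries equal $J+1$. Given $A$, define $b_v\in\mathbb R^r$ by

$$\sum_vf(v)b_v=A^T\Gamma\nabla f\qquad\text{for all }f .$$

Since $\nabla1=0$, we have $b(V)=0$. Let $M$ be the Gram matrix of the $b_v$.

**Lemma 4.1.** *There is a constant $C_1$ such that, under the null distribution, $\Phi_M\ge1/(C_1m)$ with probability $1-o(1)$.*

*Proof.* Write $B_jA=\sqrt{m/m_j}\,A_j$, where $A_j$ is a standard Gaussian matrix. If $z\in\{0,\pm1\}^{m_j}$ has $s$ nonzero entries, Gaussian concentration gives

$$\Pr\big[\,|A_j^Tz|>\sqrt s(\sqrt r+t)\,\big]\le e^{-t^2/2}.$$

There are at most $(2em_j/s)^s$ such vectors. Take $t=\sqrt r+\sqrt{2s\ln(2em_j/s)}$. Except with probability $(J+1)me^{-r/2}$, all $j$, $s$ and $z$ satisfy

$$|A_j^Tz|\le2\sqrt{sr}+s\sqrt{2\ln(2em_j/s)} .\tag{2}$$

The right side increases with $s$ on $(0,m_j]$.

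Let $\delta(S)=k\ge1$. Sums of $\nabla1_S$ over intervals telescope, so $B_j\nabla1_S$ has entries in $\{0,\pm1\}$. At most $\min\{k,m_j\}$ of them are nonzero. Since $b(S)=\sum_j\sqrt{m/m_j}\,A_j^TB_j\nabla1_S$, inequality (2) gives

$$\frac{|b(S)|}{\sqrt{mk}}\le2\sum_j\sqrt{\frac r{m_j}}+\sum_{m_j\le k}\sqrt{\frac{2\ln(2e)\,m_j}k}+\sum_{m_j>k}\sqrt{\frac{2k}{m_j}\ln\frac{2em_j}k}.$$

The $m_j$ double at each step and $r\le m_0$. So each sum is bounded by an absolute constant. ∎

**Proof of Theorem 1.3(b).** In the planted case, $A\theta=\xi$ for a unit vector $\theta$. Call a leg *good* if $\xi$ has exactly one nonzero entry on it and that entry is at least $\sqrt\ell$. Legs are good independently, each with probability at least $e^{-1}\Pr[N(0,1)\ge1]>0.058$. So with probability $1-o(1)$ there are $k\ge q/20$ good legs.

Let $S$ consist of the vertices beyond the nonzero edge on each good leg. Then $\delta(S)=k$ and

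$$|b(S)|\ge\theta^Tb(S)=\xi^T\Gamma\nabla1_S\ge k(J+1)\sqrt\ell .$$

Hence $\Phi_M\le20/((J+1)^2m)$.

Suppose an algorithm has ratio below $(J+1)^2/(20C_1)$. Repeat it until its failure probability is $o(1)$, and answer "planted" exactly when it finds a cut with $\Phi_M(S)<1/(C_1m)$. By Lemma 4.1, this test contradicts Conjecture 3.1. Rounding $A$ to $O(\log m)$ bits changes every $|b(S)|$ by at most 1, which affects only the constants. ∎

**Proof of Theorem 1.3(a).** Take $A$ from the null distribution. Let $\chi_v\in\mathbb R^m$ indicate the path from the root to $v$, and put $x'_v=A^T\chi_v/\sqrt{r\ell}$.

The quantity $|x'_u-x'_v|^2$ is $\mathrm{dist}(u,v)/\ell\le2$ times an average of $r$ squared standard Gaussians. This average deviates from 1 by more than $\ell^{-3}/4$ with probability $e^{-\Omega(\ell)}$. Hence for large $J$ we can fix $A$ so that Lemma 4.1 holds, $\|B_jA\|_F^2\ge mr/2$ for all $j$, and

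$$|x'_u-x'_v|^2=\frac{\mathrm{dist}(u,v)}\ell+\epsilon_{uv},\qquad|\epsilon_{uv}|\le\frac1{2\ell^3}.$$

Let $x_v=\frac12(x'_v\oplus e_v/\sqrt{2\ell})$, where the $e_v$ are new orthonormal vectors. Put $d(u,v)=|x_u-x_v|^2$. For $u\ne v$,

$$4d(u,v)=\frac{\mathrm{dist}(u,v)}\ell+\Big(\frac1\ell+\epsilon_{uv}\Big).$$

*Local embeddings.* Restrict to any $t$ points, with $3\le t\le\ell^2=(n-1)^{1/5}$. Write $d_U$ for the cut metric of a subset $U$. The term in parentheses equals

$$\sum_u\Big(\frac1{4\ell}+\frac12\sum_{v\ne u}\epsilon_{uv}\Big)d_{\{u\}}+\sum_{\{u,v\}}\Big(\frac1{4\ell(t-2)}-\frac{\epsilon_{uv}}2\Big)d_{\{u,v\}} .$$

Indeed, $d_{\{u\}}+d_{\{v\}}-d_{\{u,v\}}$ is 2 on the pair $uv$ and 0 elsewhere. Every pair is separated by 2 singletons and by $2(t-2)$ two-element sets.

All the coefficients are nonnegative, and tree metrics embed in $\ell_1$. So $d$ embeds in $\ell_1$ on these points. In particular, $d$ is a metric.

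*The value.* Each edge has $d(e)\le1/\ell$, so $\sum_ed(e)\le q$. Let $t_i$ be the $i$th basis vector of the first summand, divided by $\sqrt r$. Then $Y_v=x'_v/(2\sqrt r)$, and

$$\nu:=\sum_v\langle b_v,Y_v\rangle=\frac{\mathrm{tr}(A^T\Gamma A)}{2r\sqrt\ell}=\frac{\sum_j\|B_jA\|_F^2}{2r\sqrt\ell}\ge\frac{(J+1)m}{4\sqrt\ell}.$$

By (1), the Goemans–Linial value is at most $q/\nu^2\le16/((J+1)^2m)$. Lemma 4.1 completes the proof. ∎

This solution is also feasible for $\mathrm{SDP}(q)$. It has $|x_v|\le1$ and $1/r\le d(u,v)\le1$ for $u\ne v$, so $|Y_u-Y_v|^2\le d(u,v)/r\le d(u,v)^2$. Thus the planar bound in Lemma 1.6 is tight unconditionally.

## 5 Connection to Electrical Networks

For a vector $b\perp1$, we have $\lambda(L_H,bb^T)=1/(b^TL_H^+b)$. The denominator is the energy of the electrical flow in $H$ with injections $b$. So Theorem 1.4 says that the electrical relaxation of [MOV09] becomes accurate within $O(\log^3n)$ after one change of network.

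**Sweeping a hierarchy.** In this section $G$ is unweighted. Parts on different levels are treated as different objects.

**Lemma 5.1.** *Let $x=\mathrm{const}+\sum_{j=1}^h\sum_{U\in\mathcal P_j}a_U1_U$. By sorting, one obtains at most $nh$ sets $S_k$, numbers $s_k\ge\max\{1,\delta(S_k)\}$ and coefficients $\gamma_k$ such that $x=\mathrm{const}+\sum_k\gamma_k1_{S_k}$ and*

$$\Big(\sum_k|\gamma_k|\sqrt{s_k}\Big)^2\le2h(1+\ln2m)\sum_Ua_U^2\,\delta(U).$$

*Proof.* Absorb any part equal to $V$ into the constant. Fix a level and a sign. Order the parts $U_1,\dots,U_p$ whose coefficients have that sign by absolute value, $a_1\ge\dots\ge a_p>a_{p+1}=0$.

Put $S_i=U_1\cup\dots\cup U_i$ and $s_i=\sum_{l\le i}\delta(U_l)\in[1,2m]$, with $s_0=0$. Then $\sum_ia_i1_{U_i}=\sum_i(a_i-a_{i+1})1_{S_i}$, and

$$\sum_i(a_i-a_{i+1})\sqrt{s_i}=\sum_ia_i(\sqrt{s_i}-\sqrt{s_{i-1}})\le\sum_i\frac{a_i\delta(U_i)}{\sqrt{s_i}} .$$

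Since $\sum_i\delta(U_i)/s_i\le1+\ln2m$, the square of the last sum is at most $(1+\ln2m)\sum_ia_i^2\delta(U_i)$. Apply Cauchy–Schwarz over the $2h$ choices of level and sign. ∎

**Computing the network.**

*Proof of Theorem 1.4(a).* We run Räcke's packing argument [Räc08] with control of the depth. Put $h=\lceil\log_2m\rceil+2$.

Given edge lengths $p_e\ge0$ with sum 1, let $d(u,v)=\frac12(\mathrm{dist}_p(u,v)+1/m)$ for $u\ne v$. Then $d\le1$ and $\sum_ed(e)\le1$. Fact 3.2 gives a hierarchy $\mathcal T$ whose level $h$ consists of singletons.

Define a graph $H_{\mathcal T}$ on $V$ as follows. For each part $U$ on levels $1,\dots,h$, join its representative to that of its parent by an edge of weight $\delta(U)$. Route this edge along a $p$-shortest path in $G$. On level $j$ the path has length at most $2^{2-j}$, so the resulting loads satisfy

$$\sum_ep_e\,\mathrm{load}(e)\le\sum_j2w_j2^{2-j}\le8C_0\log n,\qquad\mathrm{load}(e)\le2mh=:1/\eta .$$

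Repeat this for $\lceil\ln(2m)/\eta\rceil$ rounds. In each round, take $p_e$ proportional to $\exp(\eta\cdot\text{load accumulated on }e)$. Since $e^y\le1+2y$ on $[0,1]$, each round multiplies the sum of these exponentials by at most $\exp(16\eta C_0\log n)$. The sum starts at $m$, so every edge has average load at most $\kappa:=1+16C_0\log n$.

Let $H$ be the average of the graphs $H_{\mathcal T}$, divided by $\kappa$. It routes in $G$ with congestion at most 1, so $L_H$ is admissible.

Given $x$, choose a hierarchy with $x^TL_{H_{\mathcal T}}x\le\kappa\,x^TL_Hx$. Let $a_U$ be the value of $x$ at the representative of $U$ minus its value at the parent's representative. Then $x=\mathrm{const}+\sum_Ua_U1_U$ and $\sum_Ua_U^2\delta(U)=x^TL_{H_{\mathcal T}}x$. Lemma 5.1 gives

$$x=\mathrm{const}+\sum_k\gamma_k1_{S_k},\qquad\Big(\sum_k|\gamma_k|\sqrt{s_k}\Big)^2\le\alpha\,x^TL_Hx,\tag{3}$$

where $\alpha=2h(1+\ln2m)\kappa=O(\log^3n)$. For any demand matrix, the triangle inequality yields

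$$\sqrt{x^TMx}\le\sum_k|\gamma_k|\sqrt{1_{S_k}^TM1_{S_k}}\le\sqrt{\frac{\alpha\,x^TL_Hx}{\min_k\Phi_M(S_k)}} .\qquad∎$$

**No matrix does better.**

*Proof of Theorem 1.4(b).* Let $n=2^{2J+1}$, identify $V$ with $\mathbb Z_n$, and let $Q$ be admissible. Its average $\bar Q$ over rotations is admissible and circulant. The eigenvalues of $\bar Q$ are nonnegative, and the one at frequency 0 vanishes because $\delta(V)=0$.

*One spike.* Let $\psi(v)=\sum_{j=1}^J(1-|v|/2^j)_+$, where $|v|$ is the distance to 0. Then $\psi(0)=J$, and $\psi(v)=0$ for $|v|\ge2^J$. For a nonzero frequency $\omega$, put $s=|\sin(\omega/2)|$. The formula for the Fejér kernel gives

$$0\le\hat\psi(\omega)=\sum_j\frac{\sin^2(2^j\omega/2)}{2^js^2}\le\sum_j\min\Big\{2^j,\frac1{2^js^2}\Big\}\le\frac4s .$$

Let $I$ be an arc whose length is uniform in $\{0,\dots,n-1\}$. Then $\mathbb E|\hat1_I(\omega)|^2=1/(2s^2)$. Comparing frequency by frequency,

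$$\psi^T\bar Q\psi\le32\,\mathbb E\,1_I^T\bar Q1_I\le64 .$$

*Many spikes.* Choose a uniform rotation $o$ and independent uniform signs $\sigma_i$. For $1\le i\le2^J$, put $v_i=o+i2^{J+1}$, and define

$$x=\sum_i\frac{\sigma_i}{\sqrt i}\,\psi(\cdot-v_i),\qquad b=\sum_i\frac{\sigma_i}{\sqrt i}\big(1_{\{v_i\}}-1_{\{v_i+2^J\}}\big).$$

Let $Z=\sum_i1/i\ge J\ln2$. Then $b^Tx=JZ$ and $\mathbb E\,x^TQx=Z\,\psi^T\bar Q\psi\le64Z$. Fix an outcome with $x^TQx\le64Z$, and let $M=bb^T$. We obtain $\lambda(Q,M)\le64/(J^2Z)=O(\log^{-3}n)$.

The arcs from $v_i$ to $v_i+2^J$ are edge-disjoint, so a cut $S$ separates the endpoints of at most $\delta(S)$ of them. Hence

$$|b(S)|\le\sum_{i\le\delta(S)}i^{-1/2}\le2\sqrt{\delta(S)},$$

and $\Phi_M\ge1/4$. ∎

**Running Time.** A weaker polylogarithmic ratio is available in nearly linear time, with no dependence on the conductance.

**Proposition 5.2.** *For unweighted $G$, an $O(\log^6n)$-approximate cut for $\Phi_M$ can be found with high probability in time $\tilde O(m)$ plus $O(\log n)$ multiplications by $M$.*

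*Proof.* The tree cut sparsifier of [RST14, Pen16] takes time $\tilde O(m)$. It is a hierarchy of depth $O(\log n)$ in which every cut has a representation

$$1_C=\mathrm{const}+\sum_{U\ne V}a_U1_U,\qquad a_U\in\{0,\pm1\},\qquad\sum_Ua_U^2\delta(U)\le O(\log^4n)\,\delta(C).$$

For real coefficients $a$, put $x=\sum_Ua_U1_U$. The maximum of $x^TMx/\sum_Ua_U^2\delta(U)$ is therefore $\Omega(1/(\Phi_M\log^4n))$. It is the top eigenvalue of a positive semidefinite matrix, so $O(\log n)$ power iterations attain half of it.

Apply Lemma 5.1 to the resulting $x$, and put $b=Mx/\sqrt{x^TMx}$. Then $M\succeq bb^T$ and $\sum_k\gamma_kb(S_k)=\sqrt{x^TMx}$. So the set maximizing $b(S_k)^2/s_k$ has $\Phi_M(S_k)\le O(\log^6n)\Phi_M$. Prefix sums compute all these ratios. ∎

## 6 Open Problems and Extensions

Theorem 1.3(b) rests on an average-case conjecture, and a comparable bound from a worst-case assumption is open. For intermediate ranks, we do not know whether general graphs admit the ratio $O(\log^22r)$ that planar graphs do. The decomposition (3) also applies to indefinite forms, and Appendix A uses it to certify cut sparsifiers.

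## A Certifying Cut Sparsifiers

Let $G$ be unweighted, and let $H$ and $\alpha$ be as in (3). Given a weighted graph $G'$ on $V$, put $F=L_{G'}-L_G$ and

$$\varepsilon=\max_{\emptyset\ne S\ne V}\frac{|\delta_{G'}(S)-\delta(S)|}{\delta(S)},\qquad\zeta=\max_{x\text{ nonconstant}}\frac{|x^TFx|}{x^TL_Hx}.$$

**Corollary A.1.** *If $\varepsilon\le1$, then $\varepsilon\le\zeta\le6\alpha\sqrt\varepsilon$. Thus whenever $\varepsilon=o(\log^{-6}n)$, one eigenvalue certifies that $G'$ preserves every cut within $1\pm o(1)$.*

*Proof.* The first inequality follows from admissibility and holds for any $\varepsilon$.

For the second, take sets with $\delta(S)\le\delta(T)$. Only edges leaving $S$ contribute to $1_S^TF1_T$, so $|1_S^TF1_T|\le3\delta(S)$.

Next, $S$ and $T$ divide $V$ into four regions, and every union of regions has boundary at most $2\delta(T)$. By polarization, any two regions $U,U'$ satisfy $|1_U^TF1_{U'}|\le3\varepsilon\delta(T)$. Hence $|1_S^TF1_T|\le12\varepsilon\delta(T)$.

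The geometric mean of the two bounds is $6\sqrt{\varepsilon\,\delta(S)\delta(T)}$. Expanding both copies of $x$ in $x^TFx$ by (3) gives the claim. ∎
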